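# An Elementary Proof of Entropy Concentration for Unary Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-worlds method assigns degrees of belief by counting the finite models of a knowledge base. Grove, Halpern, and Koller proved that, for an eventually consistent knowledge base using only unary predicates and constants, and for all sufficiently small tolerances, almost all large models lie near the maximum-entropy points of an associated constraint space. Their proof depends on quantifier elimination for real closed fields and on the curve selection lemma. We prove the same theorem without either tool. In their place we use one short lemma about polynomials, which we derive from Hilbert's basis theorem and basic facts about derivations. We also recover the resulting formulas for degrees of belief in simple queries, under the original hypotheses.

## 1. Introduction

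Imagine an inspector who knows that about 5% of the parts in a shipment are cracked, that every cracked part fails a certain test, and that cracking is roughly independent of the supplier. How strongly should she believe that a particular part, which has just failed the test, is cracked? The *random-worlds method* tells her to list all shipments of $N$ parts that agree with her knowledge and to find the fraction in which this part is cracked. Words such as "about" are interpreted by numerical tolerances. She first lets $N$ grow, and then lets the tolerances shrink.

When all predicates are unary, a world can be summarized by the proportion of individuals of each kind. The number of worlds with proportions $u$ is roughly proportional to $e^{NH(u)}$, where $H$ is entropy. One therefore expects the feasible points of greatest entropy to account for nearly all worlds. This reasoning is classical (Jaynes, 1982), and Paris and Vencovská (1989) applied it to knowledge bases made of linear constraints. Grove, Halpern, and Koller (1994), henceforth GHK, established it for a language with quantifiers, Boolean connectives, nested proportions, and polynomial constraints. Their concentration theorem (Theorem 3.13 of their paper) is our subject.

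Counting is the easy part of that theorem. The hard part is to show that there are any worlds near a maximum-entropy point. GHK show that, for small tolerances, a solution of the constraints can be perturbed so that its inequalities become strict, after which it can be rounded. To do so they describe the exceptional points by a quantified formula, invoke Tarski's theorem, select a semi-algebraic curve of exceptional points, and use curve selection again to prove that the tolerances are monotone along it.

We know of no other proof of the theorem in this generality. The closest later work we know is in optimization. Bolte, Hochart, and Pauwels (2018, Theorem 3.1) show that, after any small positive relaxation of a feasible system of differentiable inequalities definable in an o-minimal structure, the tight constraints have a common direction of descent. They use curve selection, definable choice, and the monotonicity theorem.

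We keep GHK's plan of perturbing and rounding, and we perturb along a common direction of descent. Our contribution is a direct proof that such a direction exists. Both earlier arguments construct a curve that runs to a limit point inside a set defined with quantifiers. All that is needed, however, is *one velocity vector in a set defined by equations*. We find it by passing to a minimal such set and minimizing Euclidean distance twice. Apart from calculus and elementary algebra, we use three textbook facts:

- Every descending chain of real algebraic sets stabilizes (Hilbert's basis theorem).
- A derivation of a field of characteristic zero extends to every finite extension (Lang, 2002, Chapter VIII, §5).
- A polynomial vector field has a local analytic trajectory through every point.

The use of extremal points to cut an algebraic set down to a curve is borrowed from Milnor's (1968, §3) proof of curve selection. We need none of the theory of singular points or branches on which that proof relies.

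Section 2 fixes the language. Section 3 states the concentration theorem and the steps leading to it, and Section 4 applies it to simple queries. Section 5 concludes. All proofs are in the appendices, and they assume no result of GHK.

## 2. Technical preliminaries

The definitions in this section are those of GHK.

### 2.1 The language

Fix a finite vocabulary $\Phi$ of predicate and constant symbols. A *world* of size $N$ is a $\Phi$-structure on $\{1,\dots,N\}$.

The language $\mathcal L^\approx$ adds proportions to first-order logic. For a formula $\chi$ and a finite set $X$ of variables, $\|\chi\|_X$ is the fraction of assignments to $X$ that satisfy $\chi$. The conditional proportion $\|\chi\mid\chi'\|_X$ is the quotient of $\|\chi\wedge\chi'\|_X$ by $\|\chi'\|_X$. *Proportion expressions* are built from these terms and rational numbers by addition and multiplication. If $\zeta,\zeta'$ are proportion expressions, then the *comparisons* $\zeta\preceq_j\zeta'$ and $\zeta\approx_j\zeta'$ are formulas. These constructions may be nested freely.

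Truth depends on a vector $\tau=(\tau_1,\tau_2,\dots)$ of positive *tolerances*. The comparison $\zeta\preceq_j\zeta'$ means $\zeta-\zeta'\le\tau_j$ with denominators multiplied out; it is true whenever one of those denominators is zero. The comparison $\zeta\approx_j\zeta'$ means that both $\zeta\preceq_j\zeta'$ and $\zeta'\preceq_j\zeta$ hold.

The sublanguage $\mathcal L_1^\approx$ uses only unary predicates and constants, with no equality between terms. Knowledge bases are sentences of $\mathcal L_1^\approx$, although $\Phi$ may contain predicates of any arity.

### 2.2 Degrees of belief

Let $\Pr_N^\tau(\,\cdot\mid KB)$ be the uniform distribution on the worlds of size $N$ that satisfy $KB$ under $\tau$. A statement holds *for all sufficiently small $\tau$* if, for some $\delta>0$, it holds whenever the tolerances used by $KB$ lie in $(0,\delta)$. No relation among the tolerances is assumed.

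We call $KB$ *eventually consistent* if, for all sufficiently small $\tau$, it has models of every sufficiently large size. For such a $KB$, the *degree of belief* $\Pr_\infty(\theta\mid KB)$ is the common value of

$$\lim_{\tau\to0}\liminf_{N\to\infty}\Pr\nolimits_N^\tau(\theta\mid KB)\quad\text{and}\quad\lim_{\tau\to0}\limsup_{N\to\infty}\Pr\nolimits_N^\tau(\theta\mid KB),$$

provided that they exist and agree.

## 3. Worlds and entropy

### 3.1 From knowledge bases to constraints

Let $P_1,\dots,P_k$ be the unary predicates. The *atoms* $A_1,\dots,A_K$, where $K=2^k$, are the conjunctions that affirm or deny each of them. Write $u_i$ for $\|A_i(x)\|_x$. A world $W$ determines a point $\pi(W)=(u_1,\dots,u_K)$ of the simplex $\Delta=\{u\in[0,1]^K:\sum_i u_i=1\}$. The *entropy* of $u\in\Delta$ is $H(u)=-\sum_i u_i\ln u_i$, with $0\ln0=0$.

**Definition 3.1:** A sentence is in *canonical form* if it is a disjunction of conjunctions of formulas of the following types:

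- (a) $A_i(c)$ for a constant $c$, $\ \exists x\,A_i(x)$, $\ \neg\exists x\,A_i(x)$, or $t'=0$;
- (b) $t'>0\wedge t\le\tau_jt'$;
- (c) $t'>0\wedge t>\tau_jt'$.

Here $t,t'$ are polynomials in $u$, and $t'$ has no negative coefficient. No disjunct may put a constant in two atoms, or in an atom that it declares empty. ∎

**Lemma 3.2:** *Every sentence of $\mathcal L_1^\approx$ has a canonical form that is equivalent to it for all $\tau$.*

Fix a canonical form of $KB$. Our arguments apply to any choice, including the one made by GHK.

**Definition 3.3:** Replace $A_i(c)$ and $\exists x\,A_i(x)$ by $u_i>0$, and replace $\neg\exists x\,A_i(x)$ by $u_i=0$. Let $T^\tau\subseteq\Delta$ be the set defined by the resulting constraints. Its closure $S^\tau$ is the *solution space* of $KB$. ∎

### 3.2 The concentration theorem

Let $\Delta_N$ be the set of points of $\Delta$ whose coordinates are multiples of $1/N$. Entropy enters through the usual count.

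**Lemma 3.4:** *Every model of $KB$ of size $N$ has its point in $T^\tau\cap\Delta_N$. Uniformly for $u$ in this set, the number of such models with point $u$ is $h(N)\,e^{NH(u)+O(\log N)}$, where $h(N)$ is the number of interpretations of the non-unary predicates.*

We can now state the main theorem.

**Theorem 3.5** (GHK, Theorem 3.13)**:** *Let $KB\in\mathcal L_1^\approx$ be eventually consistent. For all sufficiently small $\tau$, and every open set $\mathcal O\subseteq\mathbb R^K$ containing the maximum-entropy points of $S^\tau$,*

$$\lim_{N\to\infty}\Pr\nolimits_N^\tau(\pi(W)\notin\mathcal O\mid KB)=0.\tag{1}$$

*Consequently, for every sentence $\theta\in\mathcal L^\approx$, the sequences*

$$\Pr\nolimits_N^\tau(\theta\mid KB)\qquad\text{and}\qquad\Pr\nolimits_N^\tau(\theta\mid KB,\ \pi(W)\in\mathcal O)\tag{2}$$

*have the same lim inf and the same lim sup.*

The next example shows why counting alone cannot prove this.

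**Example 3.6:** Take one predicate $P$, write $p$ for $\|P(x)\|_x$, and let $KB$ be

$$(p\preceq_1 0)\ \vee\ \big((p^2-\tfrac15)^2+\tfrac1{100}\preceq_1 0\big).$$

At $\tau_1=1/100$ the constraints allow $p\le1/100$ and the isolated value $p=1/\sqrt5$. Entropy is greatest at the latter. Since that value is irrational, no model lies near it, and (1) fails at this tolerance. ∎

We must show that such exceptional tolerance vectors do not accumulate at zero from any direction.

**Proposition 3.7:** *For all sufficiently small $\tau$, every relatively open subset of $\Delta$ that meets $T^\tau$ also meets $T^\tau\cap\Delta_N$ for all large $N$.*

The only obstacle to rounding a point of $T^\tau$ is a constraint of type (b) that holds with equality. In that case $t/t'$ equals $\tau_j$, so its value is small and positive. The following lemma lets us decrease all such quotients at once. It is a version for rational functions of the result of Bolte et al. (2018).

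**Lemma 3.8:** *Let $r_j=p_j/q_j$, for $j=1,\dots,m$, be quotients of real polynomials on $\mathbb R^n$. There is a $\delta>0$ such that, if $q_j(u)\ne0$ and $0<r_j(u)<\delta$ for all $j$, then some vector $d$ satisfies $\nabla r_j(u)\cdot d<0$ for all $j$.*

## 4. Computing degrees of belief

Concentration gives explicit answers to questions about one individual. Let $\varphi(x)$ and $\psi(x)$ be Boolean combinations of $P_1(x),\dots,P_k(x)$. Following GHK, call $\varphi(c)$ a *simple query* for $KB=\psi(c)\wedge KB'$ if $KB'$ does not mention $c$. Let $F_\psi(u)$ be the sum of the $u_i$ over the atoms that imply $\psi$. Where $F_\psi>0$, put $F_{\varphi|\psi}=F_{\varphi\wedge\psi}/F_\psi$.

**Theorem 4.1** (GHK, Theorem 4.9)**:** *Let $\varphi(c)$ be a simple query for an eventually consistent $KB\in\mathcal L_1^\approx$. For all sufficiently small $\tau$, if $F_\psi>0$ on the set $\mathcal Q$ of maximum-entropy points of $S^\tau$, then the lim inf and lim sup of $\Pr_N^\tau(\varphi(c)\mid KB)$ lie between $\min_{\mathcal Q}F_{\varphi|\psi}$ and $\max_{\mathcal Q}F_{\varphi|\psi}$.*

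To remove the tolerances, define $T^0$ and $S^0$ by putting $\tau=0$ in Definition 3.3. Let $S^{\le}\subseteq\Delta$ be the closed set obtained by also weakening every strict inequality. GHK call $KB$ *essentially positive* if $S^0$ and $S^\le$ have the same maximum-entropy points.

**Theorem 4.2** (GHK, Theorem 4.11)**:** *Let $\varphi(c)$ be a simple query for an eventually consistent, essentially positive $KB\in\mathcal L_1^\approx$. If $S^0$ has a unique maximum-entropy point $v$, and $F_\psi(v)>0$, then*

$$\Pr\nolimits_\infty(\varphi(c)\mid KB)=F_{\varphi|\psi}(v).$$

## 5. Conclusion

For unary knowledge bases, concentration follows from three operations: move a feasible point so that its tolerance inequalities are strict, round it, and count. Only the first needs a nontrivial fact about polynomials, and that fact can be proved without the theory of semi-algebraic sets.

We have not changed the scope of the theorem, and we give no explicit bound on how small the tolerances must be. GHK also combine concentration with a 0-1 law to treat more general queries under further hypotheses (their Theorem 4.28). We have not reproved that application.

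## Appendix A. Proofs for Section 3.1

The argument here is a condensed form of GHK's reduction to atoms.

**Proof of Lemma 3.2:** Call a formula *basic* if it is $A_i(z)$ for a variable or constant $z$, or $\exists x\,A_i(x)$, or

$$t'=0\ \vee\ (t'>0\wedge t\le\tau_jt'),\tag{3}$$

with $t,t'$ as in Definition 3.1. We show by induction that every formula is equivalent to a Boolean combination of basic formulas with no new free variables. This is clear for $P_i(z)$ and for the connectives.

Let $\chi$ be such a combination. Given variables $x_1,\dots,x_r$ and indices $\mathbf i=(i_1,\dots,i_r)$, form $\chi_{\mathbf i}$ by replacing each basic formula $A_l(x_s)$ with *true* if $l=i_s$ and *false* otherwise. Then

$$\exists x\,\chi\ \equiv\ \bigvee_i\big(\exists x\,A_i(x)\wedge\chi_i\big),\qquad \|\chi\|_{x_1,\dots,x_r}=\sum_{\mathbf i\,:\ \chi_{\mathbf i}\text{ holds}}u_{i_1}\cdots u_{i_r}.$$

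The first identity handles quantifiers. For a comparison, split into cases according to the truth values of the finitely many $\chi_{\mathbf i}$ arising from its proportion terms. In each case, the second identity makes every numerator and denominator a polynomial with nonnegative coefficients. The comparison then has the form (3), or is a conjunction of two such formulas. This completes the induction.

For a sentence, push negations inward to the basic formulas. The negation of (3) has type (c), and $\neg A_i(c)$ is equivalent to $\bigvee_{l\ne i}A_l(c)$. Pass to disjunctive normal form and delete the disjuncts forbidden by Definition 3.1, which are unsatisfiable. ∎

## Appendix B. Proofs for Section 3.2

**Proof of Lemma 3.4:** The point of a model clearly satisfies the constraints. Conversely, suppose $u\in\Delta_N$ satisfies the constraints of some disjunct, and partition the domain into atoms of sizes $Nu_i$. The disjunct prescribes at most one atom for each constant, and that atom is nonempty. So if there are $s$ constants, between $1$ and $N^s$ interpretations of them satisfy $KB$. The non-unary predicates contribute the factor $h(N)$.

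There are $N!/\prod_i(Nu_i)!$ partitions. Comparison with an integral gives $\ln a!=a\ln a-a+O(\log N)$ for $0\le a\le N$. Hence this number is $e^{NH(u)+O(\log N)}$. ∎

We turn to Lemma 3.8. An *algebraic set* $Z\subseteq\mathbb R^n$ is the set of common zeros of a family of real polynomials. Let $\mathbb R[Z]$ be the ring of polynomial functions on $Z$. A *derivation* is an $\mathbb R$-linear map $D:\mathbb R[Z]\to\mathbb R[Z]$ that obeys the product rule. We need two standard properties of derivations.

**Lemma B.1:**

*(a) Suppose $\mathbb R[Z]$ is a domain, $k\supseteq\mathbb R$ is a subfield of its fraction field, and $g\in\mathbb R[Z]$ is transcendental over $k$. Then some derivation $D$ vanishes on $k\cap\mathbb R[Z]$ and has $Dg\ne0$.*

*(b) For every derivation $D$ and every $z\in Z$ there is a smooth path $\gamma:(-\epsilon,\epsilon)\to Z$ with $\gamma(0)=z$ and $(g\circ\gamma)'=(Dg)\circ\gamma$ for all $g\in\mathbb R[Z]$. We call it the trajectory of $D$ through $z$.*

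**Proof:** (a) Complete $g$ to a transcendence basis over $k$, and extend $\partial/\partial g$ to the whole fraction field. Multiply it by a common denominator of its values on the coordinates $x_1,\dots,x_n$.

(b) Choose polynomials $V_i$ representing $Dx_i$, and let $\gamma$ be the analytic trajectory through $z$ of $V=\sum_iV_i\,\partial/\partial x_i$. By the product rule, $(Vg)|_Z=D(g|_Z)$ for every polynomial $g$. So if $g$ vanishes on $Z$, then so do $Vg,V^2g,\dots$. All Taylor coefficients of $g\circ\gamma$ at $0$ are then zero, and $g\circ\gamma=0$. Thus $\gamma$ stays in $Z$, and the chain rule gives the formula. ∎

The next lemma takes the place of both quantifier elimination and curve selection.

**Lemma B.2:** *Let $f_1,\dots,f_m$ be polynomials that are positive on an algebraic set $Z$, and suppose that $\rho=f_1+\dots+f_m$ has infimum $0$ on $Z$. Then some smooth path $\gamma$ in $Z$ has $(f_j\circ\gamma)'(0)<0$ for all $j$.*

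**Proof:** By Hilbert's basis theorem, we may shrink $Z$ until $\rho$ is bounded away from $0$ on every proper algebraic subset. The sets $Z_\delta=\{z\in Z:\rho(z)\le\delta\}$, for $\delta>0$, are nonempty, and minimality gives:

$(*)$ *A nonzero element of $\mathbb R[Z]$ has no zero on $Z_\delta$ once $\delta$ is small enough.*

In particular, $\mathbb R[Z]$ is a domain.

*Step 1: The level set $L_\delta=\{z\in Z:\rho(z)=\delta\}$ is finite for all small $\delta$.*

Let $D$ be a derivation with $D\rho=0$, and let $a\in\mathbb R^n$. Each nonempty level set is closed, so it has a point nearest to $a$. The trajectory of $D$ through that point stays in the level set, so $D|x-a|^2$ vanishes there. Since $\rho$ takes arbitrarily small values, $(*)$ gives $D|x-a|^2=0$. For the $i$th unit vector $e_i$ we have $|x|^2-|x-e_i|^2=2x_i-1$, and therefore $Dx_i=0$.

By Lemma B.1(a), each $x_i$ is thus algebraic over $\mathbb R(\rho)$. That is, $G_i(\rho,x_i)=0$ on $Z$ for some nonzero real polynomial $G_i$ in two variables. For all but finitely many $\delta$, every $G_i(\delta,\cdot)$ is nonzero, and then $L_\delta$ is finite.

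*Step 2: Moving away from the origin decreases every $f_j$.*

The function $\nu=|x|^2$ is unbounded on $Z$, since otherwise $Z$ would be compact and $\rho$ would have a positive minimum. Hence $\nu$ is transcendental over $\mathbb R$, and some derivation has $D\nu\ne0$. Replacing $D$ by $(D\nu)D$, we may assume that $D\nu$ is a nonzero square. By $(*)$ and Step 1, choose $\delta>0$ so that

- $D\nu>0$ on $Z_\delta$;
- each $Df_j$ is either identically zero or nowhere zero on $Z_\delta$;
- $L_\delta$ is finite.

Choose $\eta\in(0,\delta)$ below all values of all the $f_j$ on $L_\delta$. We claim that for each $j$ the closed set

$$C_j=\{z\in Z_\delta:\ f_j(z)\le\eta,\ Df_j(z)\ge0\}$$

is empty. If not, let $z$ minimize $\nu$ on $C_j$. By the choice of $\eta$ we have $z\notin L_\delta$, so $\rho(z)<\delta$. Follow the trajectory of $D$ backward from $z$ for a short time. The inequality $\rho<\delta$ persists. So does $Df_j\ge0$, because $Df_j$ is either identically zero or positive at $z$. Hence $f_j$ does not increase, and we remain in $C_j$. But $\nu$ decreases, a contradiction.

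A point of $Z_\eta$ has $f_j\le\eta$ for every $j$, and so by the claim it has $Df_j<0$ for every $j$. The trajectory through it is the required path. ∎

The deduction of Lemma 3.8 begins with Gordan's alternative. It ends, as in Milnor (1968, §3) and Bolte et al. (2018), by pairing a relation among gradients with a velocity.

**Proof of Lemma 3.8:** Suppose all the $r_j$ are defined and positive at $u$, but there is no suitable $d$. The point $v$ of least norm in the convex hull of the gradients satisfies $\nabla r_j(u)\cdot v\ge|v|^2$ for all $j$. So $v=0$, since otherwise $d=-v$ would do. Put $q=q_1\cdots q_m$. Then $u$ extends to a real solution $(u,s,\lambda,y)$ of the polynomial equations

$$y\,q(u)\,s_1\cdots s_m=1,\qquad p_j(u)=s_j^2\,q_j(u)\quad(1\le j\le m),$$

$$\sum_j\lambda_j^2=1,\qquad\sum_j\lambda_j^2\,q(u)^2\,\nabla r_j(u)=0.$$

Let $Z$ be the set of all solutions. On $Z$, the polynomial $f_j=s_j^2$ is positive and equals $r_j(u)$.

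If the lemma fails, then $\sum_jf_j$ has infimum $0$ on $Z$. Lemma B.2 gives a path in $Z$ on which, at time $0$, we have $\nabla r_j(u)\cdot u'<0$ for every $j$. Taking the inner product of the last equation with $u'$ makes its left side negative, a contradiction. ∎

It remains to round and count.

**Proof of Proposition 3.7:** For nonempty $I\subseteq\{1,\dots,K\}$, consider the affine space

$$E_I=\Big\{w\in\mathbb R^K:\ \sum_iw_i=1,\ \ w_i=0\text{ for }i\notin I\Big\}.$$

Apply Lemma 3.8, in affine coordinates on each $E_I$, to each nonempty subfamily of the quotients $t/t'$ from constraints of type (b). Let $\delta$ be a positive lower bound for the finitely many resulting thresholds, and let the tolerances lie in $(0,\delta)$.

Let $U\subseteq\Delta$ be relatively open, and let $u\in U$ satisfy the constraints of some disjunct. Let $I=\{i:u_i>0\}$ be its support. Points of $E_I$ near $u$ lie in $U$ and have the same support. Because $t'$ has no negative coefficient, the support determines whether $t'=0$ or $t'>0$. So these points satisfy the disjunct's constraints of type (a), as well as every inequality that is strict at $u$.

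The remaining constraints, if any, have type (b) with $t/t'=\tau_j\in(0,\delta)$ at $u$. A short step within $E_I$, in the direction given by Lemma 3.8, makes all of them strict. We obtain $w\in E_I$ such that every point of $E_I$ near $w$ belongs to $U\cap T^\tau$.

Put $b_0=0$ and $b_i=\lfloor N(w_1+\dots+w_i)\rfloor$. The point with coordinates $(b_i-b_{i-1})/N$ lies in $E_I\cap\Delta_N$ and differs from $w$ by less than $1/N$ in each coordinate. For large $N$ it belongs to $U\cap T^\tau$. ∎

**Proof of Theorem 3.5:** Take $\tau$ small enough that Proposition 3.7 applies and $KB$ has models of all large sizes. If $S^\tau\subseteq\mathcal O$, then (1) is immediate from Lemma 3.4. Otherwise let $a$ be the maximum of $H$ on the compact set $S^\tau\setminus\mathcal O$, and choose $b$ with $a<b<\max_{S^\tau}H$.

The relatively open set $\{H>b\}$ meets $S^\tau$, and hence meets $T^\tau$. By Proposition 3.7 it meets $T^\tau\cap\Delta_N$ for all large $N$. Since $|\Delta_N|\le(N+1)^K$, Lemma 3.4 gives

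$$\Pr\nolimits_N^\tau(\pi(W)\notin\mathcal O\mid KB)\le e^{-N(b-a)+O(\log N)}\longrightarrow0.$$

This proves (1). The two quantities in (2) differ by at most the probability in (1), whatever $\theta$ is. ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 4.1:** Group the models of $KB$ of size $N$ by their interpretation of all symbols other than $c$. Within a group the point $u$ is fixed, and $c$ ranges over the $NF_\psi(u)$ elements satisfying $\psi$. Of these, $NF_{\varphi\wedge\psi}(u)$ satisfy $\varphi$. Thus $\Pr_N^\tau(\varphi(c)\mid KB)$ is exactly the average of $F_{\varphi|\psi}(\pi(W))$ over these models. The function $F_{\varphi|\psi}$ takes values in $[0,1]$ and is continuous near the compact set $\mathcal Q$. Apply (1) to arbitrarily small neighborhoods of $\mathcal Q$. ∎

The last proof uses the compactness argument of GHK's Proposition 4.6.

**Proof of Theorem 4.2:** By Theorem 4.1 and continuity at $v$, it suffices to show that the maximum-entropy points of $S^\tau$ tend to $v$ as $\tau\to0$. Let $\tau^\ell\to0$, and let $v^\ell$ maximize entropy on $S^{\tau^\ell}$. By compactness we may suppose that $v^\ell\to w$, and we must show that $w=v$.

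Choose $u^\ell\in T^{\tau^\ell}$ within $1/\ell$ of $v^\ell$. Infinitely many $u^\ell$ satisfy the constraints of the same disjunct, and passing to the limit gives $w\in S^\le$. On the other hand, each $u\in T^0$ lies in $T^{\tau^\ell}$ for large $\ell$, so $H(u)\le H(w)$. Since $v$ is in the closure of $T^0$, we get $H(v)\le H(w)$. By essential positivity, $v$ is the only maximum-entropy point of $S^\le$. Hence $w=v$. ∎
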